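# A SHORT PROOF OF THE UPSTAIRS/DOWNSTAIRS THEOREM FOR STIEFEL MANIFOLD ACTOR-CRITIC LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that controls a small system through high-dimensional observations has far more parameters than the system has degrees of freedom. A recent theorem states that, for the linear-quadratic regulator and deep linear networks with orthogonal layers, such an agent's learning converges to an ordinary differential equation of fixed dimension. We give a short, self-contained proof. We drive the high-dimensional learner and its low-dimensional counterpart with the same noise, compare their updates in one estimate that covers every network, and apply Gronwall's inequality. No tightness or martingale-problem argument is needed. The proof also gives an error bound of order $\sqrt\eta+\epsilon$ at finite observation dimension, where $\eta$ is the learning rate and $\epsilon$ is the observation noise level.

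## 1 INTRODUCTION

In reinforcement learning from images, the agent sees thousands of coordinates while the system it controls has only a few. Anonymous (2026), which we call the *source paper*, models this by a linear-quadratic regulator (LQR) whose state is embedded linearly in $\mathbb R^d$. The actor and critic are deep linear networks trained on the Stiefel manifold. The main result (Theorem 1 there, stated formally as Theorem 4) concerns the limit $d\to\infty$. It says that learning from observations, or *upstairs*, is described by an ordinary differential equation (ODE) for a few small matrices acting on the latent state, or *downstairs*.

The only proof we know is the original one. It expands five matrix products in five separate lemmas, using the end-to-end dynamics of Arora et al. (2018). Four more lemmas treat the temporal-difference (TD) error and the moments. It then follows Ben Arous et al. (2022), proving tightness by Kolmogorov's criterion and identifying the generator of the limit.

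Our proof rests on the observation that all five updates are integrals of rank-one matrices. The effect of a rank-one update on a small matrix is determined by four low-dimensional vectors. A single comparison of these vectors with their downstairs versions gives the form of the ODE, the error from observation noise, the moment bounds and the Lipschitz continuity of the drift. We make this comparison along the ODE solution itself, so the remaining fluctuation is a sum of independent variables.

Several ingredients are known. The model, the summary matrices and the ODE come from the source paper. The collapse of orthogonal layers in Lemma 1 is due to Ablin (2020), who proves it for the exponential retraction and notes that the Cayley retraction works too. We reprove it. The closing argument, with Doob's and Gronwall's inequalities in a tube around the solution, is the classical method for fluid limits (Kurtz, 1970; Darling & Norris, 2008, Section 4.1). Coupling to independent copies of the limit is familiar from propagation of chaos (Sznitman, 1991). Todorov & Sabatelli (2026) prove a related reduction for Euclidean gradient descent through a fixed orthonormal projection.

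The original statement leaves three matters implicit: the meaning of squared white noise, the convergence of the integrals that define the ODE, and the size of one trace. Sections 3 and 4 make them explicit, and Appendix C shows that the last two cannot be ignored. No result of the source paper is used.

## 2 CAYLEY UPDATES ON THE STIEFEL MANIFOLD

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|z\|_m=(\mathbb E|z|^m)^{1/m}$. A *contraction* is a matrix of operator norm at most one. Put

$$\mathrm{Cay}(S)=(I-S/2)^{-1}(I+S/2),\qquad \mathrm{grad}_{\rm St}(X;D)=D-XD^\top X .$$

An orthogonal $d\times d$ layer $X$ with update direction $D$ moves to the orthogonal matrix (Wen & Yin, 2013)

$$X^+=\mathrm{Cay}\big(\eta(DX^\top-XD^\top)\big)X. \tag{1}$$

This is the sign used in the source paper's theorem. If a network descends instead, as the critics do in that paper's Algorithm 1, its block of the ODE changes sign and the proof is the same.

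## 3 LQR OBSERVED IN HIGH DIMENSION

The state and action dimensions $d_s,d_a$ are fixed. So are the depth $L\ge2$, the matrices $G,H,\Sigma,Q,R$, the initial state $s_0$, the discount rate $\beta>0$, the bootstrapping time $\ell>0$ and the exploration level $\sigma>0$. The observation map is $M\in\mathbb R^{d\times d_s}$. Under a linear policy $\phi(o)=\Pi o$, a rollout is

$$\begin{aligned}
\mathrm ds_t&=(G+H\Pi M)s_t\,\mathrm dt+\Sigma\,\mathrm dw_t+\sigma H\,\mathrm dw'_t+\epsilon H\Pi\,\mathrm db_t,\\
o_t&=Ms_t+\epsilon\xi_t,\qquad a_t=\phi(o_t)+\sigma\zeta_t,
\end{aligned}\tag{2}$$

where $w,w',b$ are independent Wiener processes. The reward is $r(s,a)=s^\top Qs+a^\top Ra$, and the objective is $J=\mathbb E\int_0^\infty e^{-\beta t}r(s_t,a_t)\,\mathrm dt$.

**The noise.** The source paper introduces $\xi$ and $\zeta$ as white noises. The reward and the critic are quadratic, and the square of white noise is undefined. Its proofs (Lemmas 9 and 12 there) treat these noises as random vectors with finite moments, and we do likewise.

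Precisely, $\xi$ and $\zeta$ are jointly measurable processes with $\xi_t\sim N(0,vI_d)$ and $\zeta_t\sim N(0,vI_{d_a})$ for a fixed $v>0$. The law of $(w,w',\zeta)$ does not depend on $d$. Any dependence across time or on the Wiener processes is allowed. For example, one may take $\xi_t=(b_{t+h}-b_t)/h$ and $\zeta_t=(w'_{t+h}-w'_t)/h$ for a fixed $h$. Each update uses a fresh, independent copy of all the noise.

### 3.1 Networks and Their Summaries

The trainable layers form five *chains*. Each chain is a product $P$ of $n$ orthogonal $d\times d$ matrices and has two fixed matrices $A,B$ attached to it. Its *summary* is $\widehat X=A^\top PB$.

| Chain $X$ | $P=P_X$ | $n$ | $A$ | $B$ |
|---|---|---|---|---|
| $U$ | $U_L\cdots U_1$ | $L$ | $M$ | $M$ |
| $U'$ | $U'_{L-1}\cdots U'_1$ | $L-1$ | $(U'_L)^\top$ | $M$ |
| $Z$ | $Z_L\cdots Z_2$ | $L-1$ | $M$ | $Z_1$ |
| $Z'$ | $Z'_{L-1}\cdots Z'_2$ | $L-2$ | $(Z'_L)^\top$ | $Z'_1$ |
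| $W$ | $W_{L-1}\cdots W_1$ | $L-1$ | $W_L^\top$ | $M$ |

As in the source paper (see the proofs of its Lemmas 5–8), the frozen layers are orthonormal. That is, $W_L^\top,Z_1,Z'_1\in\mathbb R^{d\times d_a}$ and $(U'_L)^\top,(Z'_L)^\top\in\mathbb R^{d\times1}$ have orthonormal columns. The policy, value estimate and advantage rate estimate are

$$\begin{gathered}
\phi(o)=W_LP_Wo,\qquad \varphi(o)=o^\top P_Uo+U'_LP_{U'}o+c,\\
\psi(o,a)=g(o)^\top(a-\phi(o)),\qquad\text{where } g(o)=(P_ZZ_1)^\top o+\widehat{Z'}^{\top}.
\end{gathered}$$

We track

$$\Theta=(\widehat U,\widehat{U'},\widehat Z,\widehat{Z'},\widehat W,c,\gamma),\qquad \gamma=v\epsilon^2\operatorname{tr}P_U .$$

The first six entries are those of the source paper. The last is the mean contribution of observation noise to $\varphi$. Including it lets us treat every orthogonal initialization.

### 3.2 Learning Upstairs and Downstairs

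The TD error is

$$\delta_t=\varphi(o_t)-e^{-\beta\ell}\varphi(o_{t+\ell})-\int_0^{\ell}e^{-\beta u}\big[r(s_{t+u},a_{t+u})-\psi(o_{t+u},a_{t+u})\big]\mathrm du. \tag{3}$$

The direction of a value, advantage or policy layer is the integral against $e^{-\beta t}\mathrm dt$ of $\delta_t\,\partial\varphi(o_t)$, $\delta_t\,\partial\psi(o_t,a_t)$ or $\partial[g(o_t)^\top\phi(o_t)]$, respectively. Here $\partial$ is the gradient in that layer with the rollout held fixed. All layers are updated together by (1), and

$$c^+=c+\eta(1-e^{-\beta\ell})\int_0^\infty e^{-\beta t}\delta_t\,\mathrm dt .$$

The downstairs learner has parameters $\theta=(\bar U,\bar U',\bar Z,\bar Z',\bar W,\bar c,\bar\gamma)$ of the same shapes as $\Theta$. With $A_{\rm cl}(\bar W)=G+H\bar W$ and $\bar s_0=s_0$, its rollout and estimates are

$$\begin{gathered}
\mathrm d\bar s_t=A_{\rm cl}(\bar W)\bar s_t\,\mathrm dt+\Sigma\,\mathrm dw_t+\sigma H\,\mathrm dw'_t,\qquad \bar a_t=\bar W\bar s_t+\sigma\zeta_t,\\
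\bar\varphi(s)=s^\top\bar Us+\bar U's+\bar c+\bar\gamma,\qquad \bar\psi(s,a)=\bar g(s)^\top(a-\bar Ws),\qquad \bar g(s)=\bar Z^\top s+(\bar U{}^{\phantom\prime}\!\!\cdot 0+\bar Z')^\top\!\!,
\end{gathered}$$

that is, $\bar g(s)=\bar Z^\top s+(\bar Z')^\top$. These define $\bar\delta_t$ as in (3), and the objective $\bar J(\bar W)=\mathbb E\int_0^\infty e^{-\beta t}r(\bar s_t,\bar a_t)\,\mathrm dt$.

**All directions have one form.** Each function differentiated above depends on a chain $P=X_n\cdots X_1$ through a single term $x_t^\top Py_t$. The direction of the layer $X_l$ is therefore

$$D_l=(X_n\cdots X_{l+1})^\top D\,(X_{l-1}\cdots X_1)^\top,\qquad D=\int_0^\infty e^{-\beta t}\kappa_t\,x_ty_t^\top\,\mathrm dt. \tag{4}$$

In the same way, the downstairs direction of the block $\bar X$ is $\bar D_X=\int_0^\infty e^{-\beta t}\bar\kappa_t\,\bar p_t\bar q_t^\top\,\mathrm dt$. The factors are as follows.

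| Chain | $\kappa_t$ | $x_t$ | $y_t$ | $\bar\kappa_t$ | $\bar p_t$ | $\bar q_t$ |
|---|---|---|---|---|---|---|
| $U$ | $\delta_t$ | $o_t$ | $o_t$ | $\bar\delta_t$ | $\bar s_t$ | $\bar s_t$ |
| $U'$ | $\delta_t$ | $A$ | $o_t$ | $\bar\delta_t$ | $1$ | $\bar s_t$ |
| $Z$ | $\delta_t$ | $o_t$ | $\sigma B\zeta_t$ | $\bar\delta_t$ | $\bar s_t$ | $\sigma\zeta_t$ |
| $Z'$ | $\delta_t$ | $A$ | $\sigma B\zeta_t$ | $\bar\delta_t$ | $1$ | $\sigma\zeta_t$ |
| $W$ | $1$ | $Ag(o_t)$ | $o_t$ | $1$ | $\bar g(\bar s_t)$ | $\bar s_t$ |

The downstairs sample update and its mean are

$$f(\theta)=\Big(\big(n_X\,\mathrm{grad}_{\rm St}(\bar X;\bar D_X)\big)_{X},\ \ (1-e^{-\beta\ell})\!\int_0^\infty\! e^{-\beta t}\bar\delta_t\,\mathrm dt,\ \ 0\Big),\qquad F(\theta)=\mathbb Ef(\theta). \tag{5}$$

Here $X$ runs over the five chains, whose lengths $n_X$ are $L,L-1,L-1,L-2,L-1$. At $\bar\gamma=0$, the first six entries of $F$ are exactly the vector field of the source paper.

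## 4 THEORETICAL RESULT: THE MATCH AND ITS RATE

The two assumptions are those of the source paper.

**Assumption 1** (Discounted stability). *For every choice of orthogonal policy layers, all eigenvalues of $A_{\rm cl}(\widehat W)$ have real part below $\beta/2$.*

**Assumption 2** (Orthonormal observation map). *$M^\top M=I_{d_s}$.*

Under Assumption 2, every $\Theta$ lies in the closed set $\mathcal B$ of parameters whose five matrix blocks are contractions. Let $\Theta_k$ and $J_k$ be the summaries and the objective after $k$ updates. Let $\Theta^d_\tau$ and $J^d_\tau$ be their linear interpolations in parameter time $\tau=k\eta$.

**Theorem 1** (Upstairs/Downstairs). *Let Assumptions 1 and 2 hold, and let $F$ be defined on $\mathcal B$, in the sense that its integrals converge absolutely. Let $d\to\infty$ with $\eta\to0$ and $\epsilon=O(1/\sqrt d)$, and let $\Theta_0$ converge in distribution to $\theta_0$. Then*

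$$\dot\theta_\tau=F(\theta_\tau)$$

*has a unique solution in $\mathcal B$ starting from $\theta_0$, and it exists for all $\tau\ge0$. For every $T<\infty$,*

$$(\Theta^d_\tau,\,J^d_\tau)_{\tau\le T}\ \longrightarrow\ (\theta_\tau,\,\bar J(\bar W_\tau))_{\tau\le T}$$

*in distribution with respect to the uniform norm, and hence in probability if $\theta_0$ is deterministic.*

**Relation to the original statement.** The source paper's theorem is the case $\eta=O(1/\sqrt d)$ and $\bar\gamma_0=0$. Its proof assumes, in its Lemma 9, that $\xi_t^\top P_U\xi_t$ has bounded moments, which forces $\gamma\to0$. Haar initialization also gives $\bar\gamma_0=0$, because then $\mathbb E(\operatorname{tr}P_U)^2=1$.

Any statement about this ODE presupposes that $F$ is defined. We list the condition because Assumption 1 does not imply it (Appendix C). If the integrals over $[0,\infty)$ are cut at a fixed episode length, it holds automatically, and the proof below needs no stability assumption.

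We obtain Theorem 1 from an estimate at finite $d$. Let $V$ be the smallest $G$-invariant subspace containing $s_0$ and the ranges of $\Sigma$ and $H$. It is invariant under every $A_{\rm cl}(\bar W)$ and contains every state trajectory. For nondegenerate state noise, $V=\mathbb R^{d_s}$. Define the open set

$$\mathcal S=\{\theta:\ \text{all eigenvalues of }A_{\rm cl}(\bar W)|_V\text{ have real part below }\beta/4\}.$$

Lemma 3 shows that $\mathcal B\subset\mathcal S$ in the setting of Theorem 1.

**Theorem 2** (Error at finite dimension). *Let Assumption 2 hold, with $0<\eta\le1$ and $\epsilon^2d\le\Lambda$. Let $(\theta_\tau)_{\tau\le T}$ solve the ODE, and suppose that its closed $\rho$-neighborhood lies in a compact set $K\subset\mathcal S$ for some $\rho>0$. For every deterministic orthogonal initialization,*

$$\mathbb E\Big[\rho\wedge\max_{k\le T/\eta}|\Theta_k-\theta_{k\eta}|\Big]\le C\big(|\Theta_0-\theta_0|+\sqrt\eta+\epsilon\big),$$

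*where $C$ depends only on $K,T,\Lambda$ and the fixed data of Section 3.*

In Theorem 2 a run is frozen if it leaves $\mathcal S$, which does not affect the left side. The proofs are in Appendices A and B.

## 5 DISCUSSION

Orthogonality plays three roles in the proof. It makes every layer of a chain apply the same rotation to the product, which yields the depth factors. It makes the summaries obey a closed equation. It also ensures that observation noise reaches the first-order update only through projections of fixed dimension and one quadratic form, which concentrates at $\gamma$.

At the source paper's scaling, Theorem 2 bounds the error by $O(d^{-1/4})$ beyond that of the initial condition. No relation between $\eta$ and $d$ is needed. Like the original theorem, these results concern bounded intervals of parameter time and do not assert convergence to an optimal controller.

## A Proof of the One-Step Comparison

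### A.1 Effective Dynamics of a Chain

**Lemma 1** (after Ablin, 2020). *Let $P=X_n\cdots X_1$ have orthogonal factors, each updated by (1) with the direction (4). Put $\Omega=DP^\top-PD^\top$. Then $P^+=\mathrm{Cay}(\eta\Omega)^nP$, and*

$$\big|P^+-P-n\eta\,\mathrm{grad}_{\rm St}(P;D)\big|\le4n^2\eta^2|D|^2 .$$

*Proof.* Let $S_l=X_n\cdots X_{l+1}$, so that $S_n=I$ and $S_0=P$. By (4), $D_lX_l^\top=S_l^\top DP^\top S_l$. The Cayley map commutes with orthogonal conjugation, so

$$X_l^+=S_l^\top\mathrm{Cay}(\eta\Omega)S_lX_l=S_l^\top\mathrm{Cay}(\eta\Omega)S_{l-1}.$$

The product of these factors telescopes to $\mathrm{Cay}(\eta\Omega)^nP$.

The skew-symmetric matrix $\eta\Omega$ is unitarily diagonalizable. On an eigenvector with eigenvalue $i\lambda$, the matrix $\mathrm{Cay}(\eta\Omega)^n$ acts as $h(\lambda)=e^{2in\arctan(\lambda/2)}$. Since $|h''|\le2n^2$, we have $|h(\lambda)-1-in\lambda|\le n^2\lambda^2$. Hence

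$$|\mathrm{Cay}(\eta\Omega)^n-I-n\eta\Omega|\le n^2\eta^2|\Omega|^2.$$

Finally, $|\Omega|\le2|D|$ and $\Omega P=\mathrm{grad}_{\rm St}(P;D)$. □

### A.2 Comparison of the Two Updates

**Lemma 2.** *Let Assumption 2 hold, with $0<\eta\le1$ and $\epsilon^2d\le\Lambda$, and let $K\subset\mathcal S$ be compact. Take $\theta\in K$ and upstairs parameters with $\Theta\in K$, and drive both rollouts by the same noise. Then $\|f(\theta)\|_2\le C$, and*

$$\mathbb E\Big|\frac{\Theta^+-\Theta}{\eta}-f(\theta)\Big|+|J-\bar J(\bar W)|\le C\big(|\Theta-\theta|+\epsilon+\eta\big).$$

*Moreover, $F$ and $\bar J$ are Lipschitz on $K$. All constants depend only on $K,\Lambda$ and the fixed data.*

*Proof.* Put $\Delta=|\Theta-\theta|+\epsilon$, which is bounded. The eigenvalues of $A_{\rm cl}|_V$ over all points of $K$ form a compact subset of $\{\Re z<\beta/4\}$. Cauchy's formula for the matrix exponential, on one contour around that subset, gives $\alpha_0\in(0,\beta/4)$ such that

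$$\big\|e^{tA_{\rm cl}}|_V\big\|_{\rm op}\le Ce^{\alpha_0t}\quad\text{throughout }K. \tag{6}$$

Fix $\alpha\in(\alpha_0,\beta/4)$. For two processes, write $z_t\approx_j\bar z_t$ if, for every $m\ge1$ and $t\ge0$,

$$\|\bar z_t\|_m\le C_me^{j\alpha t}\qquad\text{and}\qquad\|z_t-\bar z_t\|_m\le C_m\Delta\,e^{j\alpha t}.$$

For example, each block of $\Theta$ is $\approx_0$ the corresponding block of $\theta$. The inequalities of Hölder and Minkowski give three rules.

1. The relation is preserved by increasing $j$, by sums, by time shifts of at most $\ell$, and by integrating such shifts against a bounded weight.
2. Relations can be multiplied, and their indices add.
3. If $j\le4$, the integrals of $z_t$ and $\bar z_t$ against $e^{-\beta t}\mathrm dt$ are bounded in $L^2$ and differ by at most $C\Delta$ in $L^2$. This uses $4\alpha<\beta$.

**The state.** The vector $\bar s_t$ is Gaussian, so (6) gives $\|\bar s_t\|_m\le C_me^{\alpha_0t}$. Subtracting the two state equations gives

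$$s_t-\bar s_t=\int_0^te^{(t-u)A_{\rm cl}(\widehat W)}H\Big[(\widehat W-\bar W)\bar s_u\,\mathrm du+\epsilon W_LP_W\,\mathrm db_u\Big].$$

Here $W_LP_Wb$ is a standard Wiener process in $\mathbb R^{d_a}$. Thus $\|s_t-\bar s_t\|_m\le C_m\Delta(1+t)e^{\alpha_0t}$, and $s_t\approx_1\bar s_t$.

**The observation noise.** Let $N$ be any matrix with orthonormal rows, at most $\max(d_s,d_a)$ in number. Then

$$\epsilon N\xi_t\approx_00,\qquad \epsilon^2\xi_t^\top P_U\xi_t\approx_0\bar\gamma. \tag{7}$$

The first relation holds because $N\xi_t$ is Gaussian with covariance $vI$ in bounded dimension.

For the second, diagonalize the symmetric part of $P_U$, whose eigenvalues $\lambda_i$ lie in $[-1,1]$. This gives

$$\epsilon^2\xi_t^\top P_U\xi_t-\gamma=v\epsilon^2\sum_{i=1}^d\lambda_i(\chi_i^2-1)$$

with independent standard normal $\chi_i$. The Marcinkiewicz–Zygmund inequality gives $\|\sum Y_i\|_m\le C_m(\sum\|Y_i\|_m^2)^{1/2}$ for independent centered $Y_i$ and $m\ge2$. The display therefore has $L^m$ norm at most $C_m\epsilon^2\sqrt d\le C_m\sqrt\Lambda\,\epsilon$. Since $|\gamma-\bar\gamma|\le\Delta$, the relation follows.

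**The TD error.** Substitute $o_t=Ms_t+\epsilon\xi_t$ and apply (7):

$$\begin{aligned}
a_t&=\widehat Ws_t+\sigma\zeta_t+\epsilon W_LP_W\xi_t\ \approx_1\ \bar a_t,\\
g(o_t)&=\widehat Z^\top s_t+\widehat{Z'}^\top+\epsilon(P_ZZ_1)^\top\xi_t\ \approx_1\ \bar g(\bar s_t),\\
\varphi(o_t)&=s_t^\top\widehat Us_t+\widehat{U'}s_t+c+\epsilon^2\xi_t^\top P_U\xi_t\\
&\qquad+\epsilon\big[s_t^\top M^\top(P_U+P_U^\top)+U'_LP_{U'}\big]\xi_t\ \approx_2\ \bar\varphi(\bar s_t).
\end{aligned}$$

By rule 2, $r(s_t,a_t)\approx_2r(\bar s_t,\bar a_t)$ and $\psi(o_t,a_t)=\sigma g(o_t)^\top\zeta_t\approx_2\bar\psi(\bar s_t,\bar a_t)$. By rule 1, $\delta_t\approx_2\bar\delta_t$. Rule 3 now proves the claims for $J$ and for the entry $c$.

**The five chains.** In each row of the table in Section 3.2, $x_t$ is $Ap_t$ or $Ap_t+\epsilon\xi_t$, where $p_t$ is $s_t$, $1$ or $g(o_t)$. Likewise $y_t$ is $Bq_t$ or $Bq_t+\epsilon\xi_t$, where $q_t$ is $s_t$ or $\sigma\zeta_t$. In every case $p_t\approx_1\bar p_t$, $q_t\approx_1\bar q_t$ and $\kappa_t\approx_2\bar\kappa_t$.

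The matrices $A$, $B$, $P^\top A$ and $PB$ have orthonormal columns, and $A^\top PB=\widehat X$. So (7) gives

$$A^\top x_t\approx_1\bar p_t,\qquad B^\top y_t\approx_1\bar q_t,\qquad A^\top Py_t\approx_1\bar X\bar q_t,\qquad B^\top P^\top x_t\approx_1\bar X^\top\bar p_t .$$

These four vectors determine the first-order update of the summary:

$$\begin{aligned}
A^\top\mathrm{grad}_{\rm St}(P;x_ty_t^\top)B&=(A^\top x_t)(B^\top y_t)^\top-(A^\top Py_t)(B^\top P^\top x_t)^\top\\
&\approx_2\ \bar p_t\bar q_t^\top-\bar X\bar q_t\bar p_t^\top\bar X\ =\ \mathrm{grad}_{\rm St}(\bar X;\bar p_t\bar q_t^\top).
\end{aligned}$$

Multiply by $\kappa_t\approx_2\bar\kappa_t$ and apply rule 3, using linearity of $\mathrm{grad}_{\rm St}$ in its second argument. This bounds the matrix blocks of $f(\theta)$ in $L^2$ and shows that

$$\big\|A^\top\mathrm{grad}_{\rm St}(P;D)B-\mathrm{grad}_{\rm St}(\bar X;\bar D_X)\big\|_2\le C\Delta. \tag{8}$$

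Since $\|\epsilon\xi_t\|_6\le C\epsilon\sqrt d\le C$, we also have

$$\|D\|_2\le\int_0^\infty e^{-\beta t}\|\kappa_t\|_6\|x_t\|_6\|y_t\|_6\,\mathrm dt\le C.$$

The remainder in Lemma 1 therefore has expected norm at most $C\eta^2$. Together with (8), this proves the claim for each matrix block.

**The trace.** By Lemma 1 and the bound on $D$,

$$\mathbb E|\gamma^+-\gamma|\le v\epsilon^2\sqrt d\;\mathbb E|P_U^+-P_U|\le C\epsilon\eta,$$

which is the claim for the last entry.

**Lipschitz continuity.** Replace the upstairs rollout by the downstairs rollout at a second point $\theta'\in K$, and put $\Delta=|\theta'-\theta|$. The state comparison holds with the $\epsilon$ term deleted. By rules 1 and 2, the integrands of $f(\theta')$ and $f(\theta)$ are related by $\approx_4$, and the rewards by $\approx_2$. Rule 3 finishes the proof. □

## B Proof of the Main Results

### B.1 Proof of Theorem 2

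Let $k_*=\lfloor T/\eta\rfloor$ and $e_k=\Theta_k-\theta_{k\eta}$. Let $f_k$ be $f(\theta_{k\eta})$, computed from the noise that takes $\Theta_k$ to $\Theta_{k+1}$. The points $\theta_{k\eta}$ are deterministic, so the variables $\mu_k=f_k-F(\theta_{k\eta})$ are independent and centered. Their variances are bounded by Lemma 2. Doob's $L^2$ maximal inequality gives

$$\eta\,\mathbb E\max_{i\le k_*}\Big|\sum_{j<i}\mu_j\Big|\le2\eta\Big(\sum_{j<k_*}\mathbb E|\mu_j|^2\Big)^{1/2}\le C\sqrt\eta. \tag{9}$$

For $k<k_*$, define $\mathcal R_k$ by

$$e_{k+1}=e_k+\eta\mu_k+\eta\mathcal R_k .$$

As $F$ is bounded and Lipschitz on $K$, we have $|\theta_{(k+1)\eta}-\theta_{k\eta}-\eta F(\theta_{k\eta})|\le C\eta^2$. If $|e_k|\le\rho$, then $\Theta_k\in K$. Lemma 2, applied conditionally on the past, thus gives

$$\mathbb E\big[|\mathcal R_k|\,\mathbf 1_{\{|e_k|\le\rho\}}\big]\le C(\mathbb E\mathcal E_k+\epsilon+\eta),\qquad\text{where }\mathcal E_k=\rho\wedge\max_{j\le k}|e_j|. \tag{10}$$

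Fix $k\le k_*$, and let $i\le k$ be the first index with $|e_i|\ge\mathcal E_k$. Then $|e_j|<\rho$ for all $j<i$. Summing the recursion up to $i$ shows that

$$\mathcal E_k\le|e_0|+\eta\max_{i'\le k_*}\Big|\sum_{j<i'}\mu_j\Big|+\eta\sum_{j<k}|\mathcal R_j|\,\mathbf 1_{\{|e_j|\le\rho\}} .$$

By (9) and (10),

$$\mathbb E\mathcal E_k\le|e_0|+C(\sqrt\eta+\epsilon)+C\eta\sum_{j<k}\mathbb E\mathcal E_j .$$

Induction on $k$ gives $\mathbb E\mathcal E_k\le\big(|e_0|+C(\sqrt\eta+\epsilon)\big)(1+C\eta)^k$, and $(1+C\eta)^k\le e^{CT}$. □

### B.2 The Domain of the Drift

**Lemma 3.** *Under the hypotheses of Theorem 1, $\mathcal B\subset\mathcal S$.*

*Proof.* Fix a contraction $\bar W$. For $d\ge d_s+d_a$, choose $N\in\mathbb R^{d\times d_s}$ with orthonormal columns and $W_LN=0$. The matrix $W_L^\top\bar W+N(I-\bar W^\top\bar W)^{1/2}$ has orthonormal columns, so it equals $PM$ for some orthogonal $P$. Then $\bar W=W_LPM$, and Assumption 1 applies to $A_{\rm cl}=A_{\rm cl}(\bar W)$.

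It follows that $E=e^{\ell(A_{\rm cl}-\beta I/2)}$ has spectral radius below one. The Lyapunov series $Y=\sum_{j\ge0}(E^j)^\top E^j$ therefore converges, and $Y-E^\top YE=I$. Consider

$$z_t=\bar s_t^\top Y\bar s_t-e^{-\beta\ell}\bar s_{t+\ell}^\top Y\bar s_{t+\ell}.$$

Up to a constant factor, this is the difference between the TD errors at $\bar U=Y/\|Y\|_{\rm op}$ and at $\bar U=0$. Absolute convergence of $\mathbb E\bar D_U$ at these two points gives

$$\int_0^\infty e^{-\beta t}\,\mathbb E\big[|z_t|\,|\bar s_t|^2\big]\mathrm dt<\infty.$$

By the state equation, $\mathbb E[z_t\mid\bar s_t]=|\bar s_t|^2-m_0$ for a constant $m_0\ge0$. Also $x^2\le2x|x-m_0|+4m_0^2$ for all $x\ge0$. Taking $x=|\bar s_t|^2$ and using conditional Jensen, we obtain

$$\int_0^\infty e^{-\beta t}\,\mathbb E|\bar s_t|^4\,\mathrm dt<\infty. \tag{11}$$

Let $\lambda$ be an eigenvalue of $A_{\rm cl}|_V$, and let $u:V\to\mathbb C$ be a nonzero linear functional with $uA_{\rm cl}=\lambda u$. The quantities $us_0$, $u\Sigma$ and $uH$ cannot all vanish. Otherwise $uG=\lambda u$, and $\ker u$ would contradict the minimality of $V$. By the Itô isometry,

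$$e^{-2t\Re\lambda}\,\mathbb E|u\bar s_t|^2=|us_0|^2+\big(|u\Sigma|^2+\sigma^2|uH|^2\big)\int_0^te^{-2t'\Re\lambda}\,\mathrm dt',$$

which is bounded away from zero for $t\ge1$. So $\mathbb E|\bar s_t|^4$ is at least a positive multiple of $e^{4t\Re\lambda}$ for $t\ge1$, and (11) forces $\Re\lambda<\beta/4$. □

### B.3 Proof of Theorem 1

By Lemmas 2 and 3, $F$ is locally Lipschitz on the open set $\mathcal S\supset\mathcal B$. Solutions therefore exist locally and are unique.

A computation familiar from Oja's flow (see Yan et al., 1994) shows that they stay in $\mathcal B$. For a matrix block $\bar X$, put $S=I-\bar X^\top\bar X$ and $\Gamma=-n_X\bar X^\top\mathbb E\bar D_X$. By (5), $\dot S=\Gamma S+S\Gamma^\top$. Hence $S_\tau=\Phi_\tau S_0\Phi_\tau^\top$, where $\dot\Phi=\Gamma\Phi$ and $\Phi_0=I$. So $S$ stays positive semidefinite, and $\bar X$ stays a contraction.

The entry $\bar\gamma$ is constant. The derivative of $\bar c$ is $\beta^{-1}(1-e^{-\beta\ell})^2(\bar c+\bar\gamma)$ plus a continuous, hence bounded, function of the five contractions. Solutions thus exist for all time. Those starting in a bounded set $\mathcal B_0\subset\mathcal B$ remain in one compact subset of $\mathcal B$ up to time $T+1$. For small $\rho$, the closed $\rho$-neighborhood $K$ of that subset lies in $\mathcal S$.

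Let $\theta^d$ be the solution started at $\Theta_0$. Condition on the initialization and apply Theorem 2 on $[0,T+1]$. Uniformly over initializations with $\Theta_0\in\mathcal B_0$,

$$\max_{k\le(T+1)/\eta}|\Theta_k-\theta^d_{k\eta}|\to0\quad\text{in probability}.$$

By Lemma 2, the same holds for $\max_k|J_k-\bar J(\bar W^d_{k\eta})|$. Both $\theta^d_\tau$ and $\bar J(\bar W^d_\tau)$ are uniformly Lipschitz in $\tau$, so interpolation adds only $O(\eta)$. Since $\Theta_0$ converges in distribution, $\mathcal B_0$ can be chosen to contain it with probability arbitrarily close to one for all $d$.

Finally, solutions depend continuously on their initial values. Hence $(\theta^d,\bar J(\bar W^d))$ converges in distribution to $(\theta,\bar J(\bar W))$, and the theorem follows. □

## C Two Examples Concerning the Statement

These examples are not used in the proof.

**Assumption 1 does not ensure that $F$ is defined.** Take $d_s=d_a=1$, $G=\beta/3$, $H=\beta/24$, $\Sigma=1$ and $Q=R=-1$. Assumption 1 holds because $G+|H|<\beta/2$. At $\theta=0$, the martingale $e^{-\beta t/3}\bar s_t$ converges almost surely to a nondegenerate Gaussian variable, and

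$$\bar\delta_t\ge\int_0^\ell e^{-\beta u}\bar s_{t+u}^2\,\mathrm du.$$

The integrand $e^{-\beta t}\bar\delta_t\bar s_t^2$ therefore grows at least like $e^{\beta t/3}$, and $\bar D_U=+\infty$ almost surely. In particular, the moment bound in Lemma 12 of the source paper does not follow from Assumption 1 alone.

**The trace can change the limit.** In any problem covered by Theorem 1, take $\epsilon^2=1/d$ and initialize every $U_l$ at the identity. Then $\bar\gamma_0=v$. The initial derivative of $\bar c$ differs by $v(1-e^{-\beta\ell})^2/\beta$ from its value at $\bar\gamma=0$. The six-variable ODE of the source paper therefore requires $\bar\gamma_0=0$. For other initializations it holds with $c+\gamma$ in place of $c$.
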